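\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\bp{\mathbf{p}}
\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\one{\mathbf{1}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cM{\mathcal{M}}
\def\cN{\mathcal{N}}
\def\cP{\mathcal{P}}
\def\proj{\mathrm{Proj}}

\title{Collaborative Learning of Discrete Distributions without a Center:\\
Minimax Rates for Every Heterogeneity Geometry\\ under Communication Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When every user sends only $b$ bits, clusters of users with related distributions can learn more accurately together than alone. The known guarantee requires all $T$ distributions to be sparse perturbations of one central distribution. We remove this assumption. Let each cluster have $n$ users, let $s_t(N)$ be the Hamming distance from the distribution of cluster $t$ to its $N$-th nearest neighbor, and let $s_t(T)$ be the dimension $d$. For every metric of pairwise distances and every cluster, we prove that the minimax squared $\ell_2$ error is, up to logarithmic factors,
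\[
\frac1n+\max_{N\le T}\min\left\{\frac{s_t(N)}{2^bnN},\frac1{\sqrt{2^bnN}}\right\}.
\]
The lower bound holds for interactive protocols that know the metric. The upper bound is attained, for all clusters at once, by a non-interactive polynomial-time protocol that knows nothing about it. In particular, the known rate for a common center survives when the clusters are merely connected by an unknown chain of sparse changes. The same protocol adapts to heterogeneity measured in any symmetric norms, under both $\ell_2$ and $\ell_1$ loss, up to an additive term that we prove necessary. We also show that uniform hashing and locally private protocols miss these rates by a power of $d$.
\end{abstract}

\section{Introduction}

Compression makes distributions hard to learn. From $n$ datapoints, a distribution on $d$ symbols can be estimated with squared $\ell_2$ error $1/n$. If each datapoint must be described in $b\le\log_2d$ bits, the error grows to $d/(2^bn)$ for large $n$ \cite{HMOW,BHO}. In federated analytics there are usually many populations, such as regions, dialects or time periods, and one hopes to recover this loss by sharing information among them.

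Huang, Lee, Dobriban and Hassani \cite{HLDH} showed that this is possible. They consider $T$ clusters whose distributions each differ from a central distribution in at most $s$ entries. For large $n$, their method SHIFT attains the optimal error
\begin{equation}\label{eq:shift}
\tilde O\left(\frac1n+\frac{s}{2^bn}+\frac{d}{2^bTn}\right).
\end{equation}
However, a collection of populations need not have a center. It may split into families of unknown membership. It may form a continuum whose two ends have nothing in common, or most of it may be irrelevant to a given cluster. The differences may also be only approximately sparse. Indeed, \cite{HLDH} point out that they cannot confirm their model on their own text data. This leads to the general question: \emph{for an arbitrary pattern of similarities, how much can each cluster gain from the others, and can it obtain this gain without knowing the pattern?}

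A natural guess is that a cluster should choose a neighborhood that balances heterogeneity against sample size, and then run SHIFT inside it. This guess gives the wrong rate, even if an oracle chooses the neighborhood. Take a chain of $d$ clusters with $b=1$, where each step changes two entries. The best bound from any neighborhood can be of order $\sqrt d/n$. We show that every cluster in the chain can attain $\tilde O(1/n)$, the rate without compression, even when the order of the chain is unknown.

Our method, \emph{localized encoding and neighbor selection} (LENS), changes what the users report. Under uniform hashing, every cluster measures all symbols coarsely, and precision comes from averaging. Under LENS, every cluster measures a small random set of symbols precisely, and its neighbors supply the other symbols. Table~\ref{tab} summarizes the result for Hamming distances.

\begin{table}[t]
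\centering
\caption{\small Bounds on $\E\|\widehat\bp^t-\bp^t\|_2^2$ for $2^b\le d$ and $n\ge d^2$, without constants and logarithms. Here $s_t(N)$ is the Hamming distance from cluster $t$ to its $N$-th nearest neighbor, and $s_t(T)=d$.}\label{tab}
\smallskip
\begin{tabular}{llll}
\toprule
Method & Requires & Estimation Error & Bound Type\\
\midrule
Separate estimation \cite{HMOW} & nothing & $\frac d{2^bn}$ & Upper\\[3pt]
SHIFT \cite{HLDH} & a center & $\frac1n+\frac1{2^bn}\big(s+\frac dT\big)$ & Upper\\[3pt]
SHIFT, best neighborhood & an oracle & $\frac1n+\frac1{2^bn}\min_N\big(s_t(N)+\frac dN\big)$ & Upper\\[3pt]
\midrule
LENS (Theorem~\ref{thm:upper}) & nothing & $\frac1n+\frac1{2^bn}\max_N\frac{s_t(N)}N$ & Upper\\[3pt]
Any protocol (Theorem~\ref{thm:hamming}) & -- & $\frac1n+\frac1{2^bn}\max_N\frac{s_t(N)}N$ & Lower\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}

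We define a rate $R_{t,q}$ for every collection of distributions, every cluster $t$, and the losses $\|\cdot\|_q^q$ with $q=1,2$. Our results are as follows.
\begin{itemize}
\item LENS attains $R_{t,q}$ for all clusters at once, up to logarithmic factors and an additive term equal to the error of one uncompressed cluster (Theorem~\ref{thm:upper}). It needs no assumption on the distributions or the sample sizes. It also outputs a valid confidence radius of the same order. As a consequence, \eqref{eq:shift} requires only that the clusters be \emph{connected} by $s$-sparse changes (Corollary~\ref{cor:examples}).
\item We prove matching lower bounds for interactive protocols that know the heterogeneity. These determine the minimax $\ell_2$ error of each cluster for every metric of Hamming distances (Theorem~\ref{thm:hamming}). They also cover every model defined by symmetric norms of the pairwise differences (Corollary~\ref{cor:norms}). The additive term is necessary for both losses (Theorem~\ref{thm:floor}).
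\item A change of encoding is necessary. On one class where LENS attains $\tilde O(1/n)$ with one bit, every estimator based on one-bit uniform hashing loses a factor $\tilde\Omega(d^{1/3})$. So does every sequentially interactive protocol with constant local privacy (Theorem~\ref{thm:diffuse}).
\end{itemize}

\subsection{Related Works}

\paragraph{Learning with heterogeneity.}
The closest work is \cite{HLDH}. We use its setting, and its observation that few entries can be altered by a constant fraction of the clusters. Sparse deviations from a center are also studied in regression and bandits \cite{XB,MOLAR}; see \cite{LL} for a recent approach through pairwise fusion. Duan and Wang \cite{DW} adapt to several forms of Euclidean task similarity. Blanchard, Fermanian and Marienwald \cite{BFM} give per-task guarantees for uncompressed mean estimation with unknown neighbors. One of their methods tests for neighbors and then averages. Its test resolves squared distances down to about $d^{-1/2}$ times the single-task risk, and its benchmark is the best neighborhood. For signals with few jumps on a known graph, see \cite{DFS}. We know of no earlier characterization of the per-cluster error for arbitrary pairwise distances under communication constraints.

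\paragraph{Estimating distributions under communication constraints.}
The homogeneous rates are developed in \cite{HMOW,HOW,BHO,ACST}. Our information bound adapts the transcript factorization of \cite{HOW} and the Fisher information argument of \cite{BHO}. Assigning users to subsets of symbols goes back at least to \cite{HMOW}. Uniform and non-uniform hashing are used for sparse distributions in \cite{AKLS,CKO1}, and \cite{CKO2} allocates users to symbols interactively. Our encoder combines grouping with hashing. Counting entries of a given size by subsampling is familiar from streaming algorithms \cite{IW}. Our contribution is to use these tools to compare and combine heterogeneous clusters at resolutions far below their individual noise level.

\paragraph{Robust and adaptive estimation.}
Learning from untrusted batches \cite{QV,CS} recovers one distribution shared by most batches. Here the clusters are honest, but no majority need agree on anything. We combine resolutions in the spirit of Lepskii's method \cite{Lep}. Two of our lower bounds use moment matching \cite{LNS}, hiding a location behind rare shifts as in \cite{KG}.

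\subsection{Notations}

We write $[d]=\{1,\dots,d\}$, $\cP_d$ for the set of distributions on $[d]$, and $\bp(A)=\sum_{k\in A}p_k$. The number of non-zero entries of $\bx$ is $\|\bx\|_0$, and $\proj_I$ is the projection onto an interval $I$. A \emph{random set of rate $\rho$} contains each $k\in[d]$ independently with probability $\rho$. A norm is \emph{symmetric} if it is invariant under permutations and sign changes. The notations $O$ and $\Omega$ hide absolute constants, and $\tilde O$ and $\tilde\Omega$ also hide powers of $L=\lceil\log_2(2dTn)\rceil$. Throughout, $d\ge2$, $b\ge1$ and $B=2^b$.

\section{Problem Setup}

Cluster $t\in[T]$ has $n_t$ users, and $n=\min_tn_t$. Each user of cluster $t$ holds one datapoint drawn from $\bp^t\in\cP_d$, and all datapoints are independent. The \emph{configuration} $P=(\bp^1,\dots,\bp^T)$ is arbitrary and unknown. The server knows the cluster of each user and outputs estimates $\widehat\bp^t\in\mathbb R^d$. We study $\E\|\widehat\bp^t-\bp^t\|_q^q$ for each $t$ and $q=1,2$. Projecting an estimate onto $\cP_d$ at most doubles its distance to $\bp^t$.

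Our upper bound uses a \emph{non-interactive} protocol: each user sends $b$ bits determined by its datapoint and shared randomness. Our main lower bounds allow all \emph{blackboard} protocols. In these, users write bits on a public board, the board and the shared randomness determine who writes next, and each user writes at most $b$ bits in total. An infimum over protocols ranges over all blackboard protocols and all estimators.

\paragraph{Measuring heterogeneity.}
The \emph{discrepancy at resolution $h\ge0$} between two vectors is
\[
D_h(\bx,\by)=|\{k\in[d]:|x_k-y_k|>h\}|.
\]
A set $S\subseteq[T]$ is \emph{$h$-sufficient} if $h^2B\sum_{u\in S}n_u\ge1$. Such a set has enough users to estimate a typical entry to accuracy about $h$, if its clusters are identical. Define
\begin{equation}\label{eq:rate}
\begin{gathered}
c_t(h)=\min_{S\ h\text{-sufficient}}\ \max_{u\in S}D_h(\bp^t,\bp^u),\qquad K_t(h)=\min\{c_t(h),d,1/h\},\\
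R_{t,q}(P)=\sup_{0<h\le1}h^qK_t(h),
\end{gathered}
\end{equation}
where $c_t(h)=\infty$ if no set is $h$-sufficient. Informally, $K_t(h)$ is the number of entries that cluster $t$ cannot learn to accuracy $h$, even from its best helpers. The best helpers may change with $h$. Finally, let
\[
F_2=1/n,\qquad F_1=\min\{1,\sqrt{d/n}\}.
\]
These are the minimax rates for estimating a distribution from $n$ uncompressed datapoints.

\section{Algorithm}

We first describe the encoding, which we call \emph{localized hashing}. A group of $m$ users from one cluster is given a common \emph{focus set} $A\subseteq[d]$. User $j$ has its own uniformly random function $g_j:[d]\to\{0,\dots,B-1\}$, known to the server.
\begin{align*}
&\text{(Encoding):}\quad Y_j=g_j(X_j)\text{ if }X_j\in A,\text{ and }Y_j=0\text{ otherwise};\\
&\text{(Decoding):}\quad\check p_k=\frac1{m(1-1/B)^2}\sum_{j=1}^m\one\{Y_j\ne0\}\Big(\one\{g_j(k)=Y_j\}-\frac1B\Big)\quad\text{for }k\in A.
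\end{align*}
This estimate is unbiased and has variance $O\big((p_k+\bp(A)/B)/m\big)$. A focus set of rate $\rho$ thus gives information on only a fraction $\rho$ of the symbols, but typically multiplies the variance due to hashing by $\rho$.

\subsection{The LENS Method}

Let $r=100L$ and $\lambda=C_0L^{3/2}$, where $C_0\ge15$ is a sufficiently large absolute constant. If $n<\lambda^2$, LENS outputs zero. Otherwise, put $h_l=2^{-l}$ and $\tau_l=6\lambda h_l$. Let $J\ge0$ be the largest integer such that $h_J\ge\lambda/n$ and $[T]$ is $h_J$-sufficient. Then $J+1\le L$.

For each resolution $h\in\{h_0,\dots,h_J\}$, cluster $u$ forms $2r$ groups of $m_u=\lfloor n_u/(2rL)\rfloor$ users. No user is in two groups. Every group applies localized hashing, with one of two kinds of focus set.
\begin{itemize}
\item There are $r$ \emph{comparison groups}. The $i$-th comparison groups of all clusters use \emph{the same} random set, of rate $\rho=\min\{1,h^2Bn\}$.
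\item There are $r$ \emph{voting groups}. Each uses \emph{its own} random set, of rate $\rho_u=\min\{1,h^2Bn_u\}$.
\end{itemize}
Apart from the stated sharing, all focus sets are independent. They are drawn before any message is sent. The server then runs Algorithm~\ref{alg}, in time polynomial in $d$, $b$ and the number of users.

\begin{algorithm}[t]
\caption{LENS: Localized Encoding and Neighbor Selection (for cluster $t$)}\label{alg}
\begin{algorithmic}
\STATE \textbf{input:} the decoded estimates of all groups
\STATE $\bx^{-1}\leftarrow\mathbf 0$
\FOR{$l=0,\dots,J$, using the groups of resolution $h=h_l$}
\STATE $\triangleright$ Stage I: Neighbor Selection
\STATE For each $u$, let $\widehat D(t,u)$ be the median, over the $r$ comparison sets $A$, of
\STATE \qquad$\rho^{-1}|\{k\in A:|\check p^t_k-\check p^u_k|>3\lambda h\}|$
\STATE Sort the clusters by increasing $\widehat D(t,\cdot)$, and let $\widehat S$ be the shortest $h$-sufficient prefix
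\STATE $\widehat c_t(h)\leftarrow\max_{u\in\widehat S}\widehat D(t,u)$
\STATE $\triangleright$ Stage II: Voting
\STATE For each $k$, let $v^l_k$ be the median of all estimates of entry $k$ by voting groups of $\widehat S$ (zero if none)
\STATE $\triangleright$ Stage III: Refinement
\STATE For each $k$, $x^l_k\leftarrow\proj_{[x^{l-1}_k-\tau_{l-1},\ x^{l-1}_k+\tau_{l-1}]}(v^l_k)$
\ENDFOR
\STATE \textbf{output:} $\widehat p^t_k=\proj_{[0,1]}(x^J_k-\tau_J)$ for $k\in[d]$
\end{algorithmic}
\end{algorithm}

\paragraph{Certifying the error.}
The server also reports
\begin{equation}\label{eq:U}
U_{t,q}=\sum_{l=0}^J(6\tau_l)^q\min\Big\{d,\ 20\,\widehat c_t(h_l)+\frac{830}{h_l^2n}\Big\}+(2\tau_J)^q\min\Big\{d,\frac1{2\tau_J}\Big\},
\end{equation}
with $U_{t,q}=1$ if $n<\lambda^2$. This quantity is computed from the messages. It bounds the error for every configuration, so no model of heterogeneity has to be verified.

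\subsection{Error Bounds for LENS}

\begin{theorem}\label{thm:upper}
For all $d,T,b$, all cluster sizes and every configuration $P$, the following holds with probability at least $1-(2dTn)^{-9}$. For all $t\in[T]$ and $q=1,2$,
\[
\|\widehat\bp^t-\bp^t\|_q^q\le U_{t,q}=O\big(L^4(R_{t,q}(P)+F_q)\big).
\]
Consequently, $\E\|\widehat\bp^t-\bp^t\|_q^q=O\big(L^4(R_{t,q}(P)+F_q)\big)$.
\end{theorem}

To interpret the rate, suppose that all clusters have $n$ users, and put $\sigma_N=(BnN)^{-1/2}$. For $N<T$, let $s_t(N)$ be the $N$-th smallest of the numbers $\|\bp^u-\bp^t\|_0$, $u\ne t$, and let $s_t(T)=d$. If $h\ge\sigma_1$, then $\{t\}$ is $h$-sufficient, so $K_t(h)=0$. If $\sigma_{N+1}\le h<\sigma_N$ with $N<T$, then $t$ and its $N$ nearest neighbors form an $h$-sufficient set, so $K_t(h)\le\min\{s_t(N),1/h\}$. The same bound holds with $N=T$ for $h<\sigma_T$. Therefore
\begin{equation}\label{eq:hamming}
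R_{t,2}(P)\le\max_{N\in[T]}\min\{s_t(N)\sigma_N^2,\ \sigma_N\}\le\frac1{2^bn}\max_{N\in[T]}\frac{s_t(N)}N.
\end{equation}

\begin{corollary}\label{cor:examples}
Let all clusters have $n\ge1$ users. LENS satisfies all of the following.
\begin{enumerate}
\item Join two clusters if their distributions differ in at most $s$ entries, and let $N_t(s)$ be the size of the connected component of $t$. Then
\[
\E\|\widehat\bp^t-\bp^t\|_2^2=\tilde O\left(\frac1n+\min_{s\ge0}\Big\{\frac s{2^bn}+\frac d{2^bN_t(s)\,n}\Big\}\right).
\]
\item If $\Gamma$ is the length of a minimum spanning tree of $\bp^1,\dots,\bp^T$ in Hamming distance, then
\[
\frac1T\sum_{t}\E\|\widehat\bp^t-\bp^t\|_2^2=\tilde O\left(\frac1n+\frac{d+\Gamma}{2^bTn}\right).
\]
\item If $N$ clusters satisfy $\|\bp^u-\bp^t\|_\gamma\le\delta$, where $0<\gamma\le2$, then
\[
\E\|\widehat\bp^t-\bp^t\|_2^2=\tilde O\left(\frac1n+\frac{\delta^\gamma}{(2^bn)^{1-\gamma/2}}+\frac d{2^bNn}\right).
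\]
\end{enumerate}
\end{corollary}

In the model of \cite{HLDH} we have $N_t(2s)=T$. Thus part 1 contains \eqref{eq:shift}, with no condition on $n$. Their $\ell_2$ bound for transfer to a new cluster of size $\tilde n\le n$ also follows from Theorem~\ref{thm:upper}. For that cluster, $c_t(h)=0$ when $h^2\ge1/(B\tilde n)$, and $c_t(h)\le2s$ when $h^2\ge1/(BTn)$.

\subsubsection{Highlights of Theoretical Analysis}

Suppose that $N$ clusters want to reach accuracy $h=\sigma_N$. Under uniform hashing, each sees every entry with noise $\sigma_1=h\sqrt N$. A disagreement of size between $h$ and $\sigma_1$ cannot be detected in one cluster, but it biases a mean or a median across clusters.

With focus sets of rate $1/N$, a \emph{single} cluster already reaches accuracy $\tilde O(h)$ on the entries that it measures. The $N$ clusters together cover all entries, so a majority vote can replace averaging. The vote fails only where a constant fraction of the voters differ from the target. The number of such entries is at most a constant times the largest discrepancy between a voter and the target.

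A shared focus set also lets two clusters estimate their discrepancy, up to constant factors and an additive error $O(1/(h^2n))$. This error includes the entries with $p_k>h^2n$, which one cluster cannot measure to accuracy $h$ at all. For small $h$ it is a large number of entries. However, Stage III ensures that an entry which first fails at resolution $h$ has final error $\tilde O(h)$. These entries therefore cost only $\tilde O(h^2)/(h^2n)=\tilde O(1/n)$ in squared error at each resolution.

\section{Lower Bounds}

We start with Hamming distances. Let $\Delta$ be any metric on $[T]$ with $2\le\Delta(u,v)\le d$ for $u\ne v$. This range is natural, since two distinct distributions differ in at least two entries. Let
\[
\cH(\Delta)=\{P:\|\bp^u-\bp^v\|_0\le\Delta(u,v)\text{ for all }u,v\}.
\]
Define $s_t(N)$ as before, with $\Delta(t,u)$ in place of $\|\bp^u-\bp^t\|_0$.

\begin{theorem}\label{thm:hamming}
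Let all clusters have $n$ users. For every such $\Delta$ and every $t\in[T]$,
\[
\inf_{\mathrm{protocols}}\ \sup_{P\in\cH(\Delta)}\E\|\widehat\bp^t-\bp^t\|_2^2=\Omega\left(\frac1n+\max_{N\in[T]}\min\Big\{\frac{s_t(N)}{2^bnN},\frac1{\sqrt{2^bnN}}\Big\}\right).
\]
LENS matches this bound up to a factor $O(L^4)$, for all $\Delta$ and $t$ simultaneously.
\end{theorem}

The general rate \eqref{eq:rate} is also a lower bound. Given $P$, let $\cN(P)$ be the set of configurations $\tilde P$ such that
\[
D_x(\tilde\bp^u,\tilde\bp^v)\le2D_{4x}(\bp^u,\bp^v)\qquad\text{for all }u,v\in[T]\text{ and }x\ge0.
\]
Thus each pairwise difference may have twice as many entries as in $P$, but they must be four times smaller.

\begin{theorem}\label{thm:lower}
For all cluster sizes, every $P$, every $t\in[T]$ and $q=1,2$,
\[
\inf_{\mathrm{protocols}}\ \sup_{\tilde P\in\cN(P)}\E\|\widehat\bp^t-\tilde\bp^t\|_q^q=\Omega\left(\frac{R_{t,q}(P)}{\ln(2dT)}\right).
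\]
\end{theorem}

\begin{corollary}\label{cor:norms}
Let $\cM$ be any class of configurations defined by upper bounds on symmetric norms of the differences $\bp^u-\bp^v$. The norms and the bounds may depend on the pair. Let $R^*_{t,q}(\cM)$ be the minimax error of cluster $t$ over $\cM$. Then LENS satisfies
\[
\sup_{P\in\cM}\E\|\widehat\bp^t-\bp^t\|_q^q=\tilde O\big(R^*_{t,q}(\cM)+F_q\big).
\]
\end{corollary}

\paragraph{The additive term is necessary.}
For the rest of this section, all clusters have $n$ users. Let $\cG(N,s)$ be the class of configurations with $T=d^2$, $\bp^1=\dots=\bp^N$, and $\|\bp^u-\bp^1\|_0\le s$ for all $u$. This class lies within the model of \cite{HLDH}. By \eqref{eq:rate},
\begin{equation}\label{eq:G}
R_{1,q}(P)\le\max\{s\sigma_N^q,\ d\sigma_T^q\}\qquad\text{for }P\in\cG(N,s).
\end{equation}

\begin{theorem}\label{thm:floor}
\begin{enumerate}
\item For every protocol and $t$, there is a $P$ with $R_{t,2}(P)\le2d/(2^bTn)$ and $\E\|\widehat\bp^t-\bp^t\|_2^2=\Omega(1/n)$.
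\item Let $d$ be even and sufficiently large, $2^b\le d\le n$, and $\eta\in[d^{-1/4},1]$. On $\cG(\lceil d/(2^b\eta^2)\rceil,8\eta d)$ we have $R_{1,1}\le8\eta^2\sqrt{d/n}$, while every protocol has worst-case error
\[
\E\|\widehat\bp^1-\bp^1\|_1=\Omega\big(\eta\sqrt{d/n}/\ln^3d\big).
\]
\end{enumerate}
\end{theorem}

Suppose that a protocol guarantees $\ell_1$ error $\beta R_{t,1}+F$, where $\beta\ge1$ is polylogarithmic in $d$. Apply part 2 with $\eta$ a small multiple of $1/(\beta\ln^3d)$. This gives $F=\Omega(F_1/(\beta\ln^6d))$. Similarly, part 1 forces an additive term of order $F_2$ when $T$ is a large power of $d$.

\paragraph{Uniform hashing and local privacy.}
Consider protocols in which the users speak once each, in a fixed order. Each user's output is drawn from a channel $W(\cdot|k)$ that may depend on earlier outputs and on shared randomness. Call the protocol \emph{$\iota$-diffuse} if every channel used satisfies
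\[
\sum_y\frac{(W(y|k)-W(y|k'))^2}{d^{-1}\sum_{k''}W(y|k'')}\le\iota\qquad\text{for all }k,k'\in[d].
\]
We will use three examples.
\begin{itemize}
\item Uniform hashing, the encoding in \cite{HLDH}, has output $(g,g(X))$ for a fresh uniform function $g:[d]\to[B]$. The sum is at most $2d\,\E[1/(1+\mathrm{Binom}(d-1,1/B))]\le2B$.
\item An $\varepsilon$-locally private channel has $|W(y|k)-W(y|k')|\le(e^\varepsilon-1)\min_{k''}W(y|k'')$. Hence one can take $\iota=(e^\varepsilon-1)^2$.
\item Sending the datapoint itself is $2d$-diffuse.
\end{itemize}

\begin{theorem}\label{thm:diffuse}
Let $d$ be even and sufficiently large, $N=\lceil d^{2/3}\rceil$, and $\iota n\ge2d^2$. For every $\iota$-diffuse protocol and every estimator,
\[
\sup_{P\in\cG(N,8N)}\E\|\widehat\bp^1-\bp^1\|_2^2=\Omega\left(\frac{d^{1/3}}{\iota n\ln^6d}\right).
\]
On the same class, LENS with $b=1$ has error $O(L^4/n)$.
\end{theorem}

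\section{Conclusion and Future Directions}

Under communication constraints, the benefit of collaboration to each cluster is described by the single quantity \eqref{eq:rate}, down to the error of one uncompressed cluster. Obtaining this benefit requires no center, no interaction and no knowledge of the heterogeneity.

Several questions remain. We do not characterize $\ell_1$ errors below $\sqrt{d/n}$. There Theorem~\ref{thm:floor} shows that a different formula is needed, and the $\ell_1$ bound of \cite{HLDH} can be smaller than ours when a center exists. Our rates are worst-case over the shape of $\bp^t$, our additive term is set by the smallest participating cluster, and we have not optimized constants or logarithms. It would also be interesting to handle clusters that send adversarial messages, and to find the analogue of \eqref{eq:rate} under local privacy, which must differ by Theorem~\ref{thm:diffuse}.

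\appendix

\section{Properties of Localized Hashing}

Assume $n\ge\lambda^2$, so that $m_u\ge n_u/(4rL)$. Fix $h\in\{h_0,\dots,h_J\}$ and write
\[
\xi=\frac1{h^2n},\qquad H_u=\{k:p^u_k>h^2n\}.
\]
The set $H_u$ of \emph{heavy} entries has at most $\xi$ elements.

\begin{lemma}\label{lem:hash}
Consider a group of cluster $u$ with a fixed focus set $A$. Let $k\in A\setminus H_u$, and suppose that $\bp^u(A\setminus\{k\})\le20\rho_u$. Then $\PP(|\check p_k-p^u_k|>\lambda h)\le1/(100d)$.
\end{lemma}

\begin{proof}
The estimate is the average of $m_u$ independent copies of
\[
Z=(1-1/B)^{-2}\,\one\{Y\ne0\}\big(\one\{g(k)=Y\}-1/B\big),\qquad|Z|\le4.
\]
Given $X=k$, the mean of $Z$ is one. Given $X=k'\in A\setminus\{k\}$, the value $g(k)$ is uniform and independent of $Y$, so $Z$ has mean zero and second moment at most $16/B$. If $X\notin A$, then $Z=0$. Hence $\E Z=p^u_k$ and
\[
\E Z^2\le16\big(p^u_k+20\rho_u/B\big)\le336h^2n_u.
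\]
By Bernstein's inequality, with probability at least $1-2e^{-10L}\ge1-1/(100d)$,
\[
|\check p_k-p^u_k|=O\left(\sqrt{\frac{Lh^2n_u}{m_u}}+\frac L{m_u}\right)=O\left(L^{3/2}h+\frac{L^3}n\right)=O(L^{3/2}h).
\]
The last step uses $1/n\le h/\lambda\le h/L^{3/2}$. The implied constant does not depend on $C_0$, so the bound is at most $\lambda h$ when $C_0$ is large enough.
\end{proof}

\section{Analysis of LENS}

\subsection{Neighbor Selection}

\begin{lemma}\label{lem:select}
For any $t,u\in[T]$, with probability at least $1-e^{-r/8}$,
\begin{equation}\label{eq:sandwich}
\tfrac12D_{5\lambda h}(\bp^t,\bp^u)-41\xi\ \le\ \widehat D(t,u)\ \le\ 20D_h(\bp^t,\bp^u)+40\xi.
\end{equation}
\end{lemma}

\begin{proof}
Consider one comparison set $A$, and let $V=\rho^{-1}|\{k\in A:|\check p^t_k-\check p^u_k|>3\lambda h\}|$. Put $H=H_t\cup H_u$ and
\[
E^+=\{k:|p^t_k-p^u_k|>h\}\cup H,\qquad E^-=\{k:|p^t_k-p^u_k|>5\lambda h\}\setminus H.
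\]
By Markov's inequality, $\bp^t(A)$ and $\bp^u(A)$ are both at most $20\rho$, except with probability $0.1$. Condition on such an $A$. Since $\rho\le\min\{\rho_t,\rho_u\}$, Lemma~\ref{lem:hash} shows that, except with probability $0.02$, both clusters estimate all entries of $A\setminus H$ to within $\lambda h$. In that case
\[
|A\cap E^-|\le\rho V\le|A\cap E^+|.
\]

By Markov's inequality, $|A\cap E^+|\le20\rho|E^+|$, except with probability $0.05$. We also have
\[
|E^-|\le2|A\cap E^-|/\rho+80\xi,
\]
except with probability $0.05$. This is immediate if $\rho=1$ or $|E^-|\le80\xi$. Otherwise $\rho|E^-|>80B$, and Chebyshev's inequality bounds the failure probability by $4/(\rho|E^-|)\le0.05$.

Since $|H|\le2\xi$, it follows that $V$ lies in the interval \eqref{eq:sandwich} with probability at least $3/4$. The $r$ repetitions are independent. By Hoeffding's inequality, more than half of them lie in this interval with probability at least $1-e^{-r/8}$, and then so does their median.
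\end{proof}

The prefix $\widehat S$ minimizes $\max_{u\in S}\widehat D(t,u)$ among the $h$-sufficient sets $S$. Thus, if \eqref{eq:sandwich} holds for all $u$, then
\begin{equation}\label{eq:selected}
\widehat c_t(h)\le20c_t(h)+40\xi,\qquad D_{5\lambda h}(\bp^t,\bp^u)\le2\widehat c_t(h)+82\xi\quad\text{for all }u\in\widehat S.
\end{equation}

\subsection{Voting}

\begin{lemma}\label{lem:vote}
Let $h=h_l$. Condition on the comparison groups, and suppose that \eqref{eq:selected} holds. With probability at least $1-de^{-r/5}$, at most $20\widehat c_t(h)+830\xi$ entries $k$ satisfy $|v^l_k-p^t_k|>\tau_l$.
\end{lemma}

\begin{proof}
The conditioning fixes $\widehat S$ and does not affect the voting groups. Since $\widehat S$ is $h$-sufficient, $\bar\rho:=\sum_{u\in\widehat S}\rho_u\ge1$. For $u\in\widehat S$, let
\[
E_u=\{k:|p^u_k-p^t_k|>5\lambda h\}\cup H_u,\qquad\text{so that}\quad|E_u|\le2\widehat c_t(h)+83\xi.
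\]
Call $k$ \emph{contested} if $\sum_{u\in\widehat S}\rho_u\one\{k\in E_u\}>\bar\rho/10$. Summing over $k$ shows that at most $10\max_u|E_u|\le20\widehat c_t(h)+830\xi$ entries are contested.

Fix an uncontested $k$. A voting group of $\widehat S$ casts a vote if its focus set contains $k$. The vote is \emph{good} if it is within $\tau_l=6\lambda h$ of $p^t_k$, and \emph{bad} otherwise. The expected number of votes is $r\bar\rho$.

Consider a group of a cluster $u$ with $k\notin E_u$. Given $k\in A$, the mean of $\bp^u(A\setminus\{k\})$ is at most $\rho_u$. By Markov's inequality and Lemma~\ref{lem:hash}, its vote is bad with conditional probability at most $0.1$. The other clusters cast at most $0.1r\bar\rho$ votes in expectation. So the numbers of bad and good votes satisfy $\E N_{\rm bad}\le0.2r\bar\rho$ and $\E N_{\rm good}\ge0.8r\bar\rho$. By independence of the groups,
\[
\PP(N_{\rm bad}\ge N_{\rm good})\le\E\,2^{N_{\rm bad}-N_{\rm good}}\le\exp\big(\E N_{\rm bad}-\tfrac12\E N_{\rm good}\big)\le e^{-r/5}.
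\]
If good votes form a strict majority, the median is within $\tau_l$ of $p^t_k$. A union bound over $k$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

If $n<\lambda^2$, the error is at most $U_{t,q}=1\le\lambda^2F_q$, and we are done. Otherwise, the conclusions of Lemmas~\ref{lem:select} and~\ref{lem:vote} hold for all clusters and resolutions, except with probability
\[
L(T^2+Td)e^{-r/8}\le(2dTn)^{-9}.
\]
We work on the event where they hold, and fix $t$.

\paragraph{The error is at most $U_{t,q}$.}
Say that $k$ \emph{fails} at level $l$ if $|v^l_k-p^t_k|>\tau_l$. We claim that $|x^l_k-p^t_k|\le\tau_l$ if $k$ has not failed at any level up to $l$. This holds for $l=-1$, since $\tau_{-1}\ge1$. If it holds for $l-1$, then the interval in Stage III contains $p^t_k$. Projecting $v^l_k$ onto that interval cannot increase its distance to $p^t_k$, so the claim holds for $l$.

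Suppose that $k$ first fails at level $l$. Then $x^{l-1}_k$ has error at most $\tau_{l-1}$. The later steps, including the final subtraction, move it by at most $\tau_{l-1}+\dots+\tau_J\le2\tau_{l-1}$. Therefore $|\widehat p^t_k-p^t_k|\le3\tau_{l-1}=6\tau_l$. By Lemma~\ref{lem:vote}, the failing entries contribute at most the sum in \eqref{eq:U}.

If $k$ never fails, then $x^J_k-\tau_J\in[p^t_k-2\tau_J,p^t_k]$, so its error is at most $\min\{p^t_k,2\tau_J\}$. For every $y>0$ we have $\sum_k\min\{p^t_k,y\}^q\le y^q\min\{d,1/y\}$. Hence these entries contribute at most the last term in \eqref{eq:U}.

\paragraph{The size of $U_{t,q}$.}
Let $h=h_l$ with $l\le J$. Then $c_t(h)$ is finite. Since two distributions are within $\ell_1$ distance two, $c_t(h)\le\min\{d,2/h\}$, and so $c_t(h)\le2K_t(h)$. Moreover, $h^q\min\{d,\xi\}\le F_q$. For $q=2$ this is immediate. For $q=1$ it follows from $\min\{dh,1/(hn)\}\le\sqrt{d/n}$ and $hn\ge1$. By \eqref{eq:selected}, the sum in \eqref{eq:U} is therefore $O(L\lambda^q(R_{t,q}+F_q))$.

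For the last term, put $h=h_{J+1}$ and $y=2\tau_J=24\lambda h$. By the definition of $J$, there are two cases.
\begin{itemize}
\item If $[T]$ is not $h$-sufficient, then $K_t(h)=\min\{d,1/h\}$. The term is at most $(24\lambda)^qR_{t,q}$.
\item If $h<\lambda/n$, then $y\le24\lambda^2/n$. The term is at most $y$ for $q=2$, and equals $\min\{dy,1\}$ for $q=1$. In both cases it is at most $24\lambda^2F_q$.
\end{itemize}
Since $L\lambda^2=O(L^4)$, the bound on $U_{t,q}$ follows. Finally, the loss never exceeds $d$, so the exceptional event contributes at most $1/n\le F_q$ to its expectation. \qed

\subsection{Proof of Corollary~\ref{cor:examples}}

For part 1, let $N<N_t(s)$. The first $N$ clusters other than $t$ in a breadth-first search from $t$ are within $N$ edges of $t$. Hence $s_t(N)\le Ns$. For $N\ge N_t(s)$ we use $s_t(N)\le d$. Thus $\max_Ns_t(N)/N\le\max\{s,d/N_t(s)\}$, and \eqref{eq:hamming} applies.

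For part 2, the case $T=1$ is immediate. Otherwise, traversing the tree and skipping repeated vertices gives a closed tour of length at most $2\Gamma$. For $N<T$, the distance $s_t(N)$ is at most the length of the $N$ tour edges that follow $t$. Hence $\sum_ts_t(N)\le2N\Gamma$. Let $\mathcal D$ consist of $T-1$ and the powers of two below $T$. Since $s_t$ is non-decreasing,
\[
\sum_t\max_{N\le T}\frac{s_t(N)}N\le d+2\sum_{N\in\mathcal D}\sum_t\frac{s_t(N)}N=O(d+L\Gamma).
\]

For part 3, we have $K_t(h)=0$ when $h\ge\sigma_1$, and $K_t(h)\le(\delta/h)^\gamma$ when $h\ge\sigma_N$. Also $K_t(h)\le d$ always. Thus $R_{t,2}\le\delta^\gamma\sigma_1^{2-\gamma}+d\sigma_N^2$. \qed

\section{Lower Bounds}

\subsection{An Information Bound}

We use the following form of Assouad's argument. Let $z$ be uniform on $[-1,1]^M$, and suppose that the law of the observations depends on $z$. Let $\delta_i$ be the total variation distance between the laws with $z_i=x$ and $z_i=x+1$, averaged over uniform $x\in[-1,0]$ and the other coordinates. No estimate is at distance less than $1/2$ from both $x$ and $x+1$. Hence every estimator satisfies
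\begin{equation}\label{eq:assouad}
\E\,|\{i:|\widehat z_i-z_i|\ge1/2\}|\ \ge\ \frac12\sum_{i=1}^M(1-\delta_i).
\end{equation}

\begin{lemma}\label{lem:info}
Let $1\le M\le d/2$ be an integer and $0<h\le1/M$. Let $S\ni t$ satisfy $h^2B\sum_{u\in S}n_u\le1$. Let $w^u\in[0,h]^M$ for $u\in[T]$, with $w^t=(h,\dots,h)$ and $w^u=0$ for $u\notin S$. For $z$ uniform on $[-1,1]^M$, define distributions supported on $[2M]$ by
\begin{equation}\label{eq:family}
\tilde p^u_{2i-1}=\frac1{2M}+\frac{z_iw^u_i}4,\qquad\tilde p^u_{2i}=\frac1{2M}-\frac{z_iw^u_i}4\qquad(i\in[M]).
\end{equation}
For every blackboard protocol, the left side of \eqref{eq:assouad} is at least $M/4$. Consequently,
\[
\E\|\widehat\bp^t-\tilde\bp^t\|_q^q\ge\frac M4\Big(\frac h8\Big)^q.
\]
The same holds if the clusters outside $S$ have any other distributions not depending on $z$.
\end{lemma}

\begin{proof}
All entries in \eqref{eq:family} are at least $1/(4M)$. Condition on the shared randomness, and index all users by $j$. Given datapoints $(x_j)$, a transcript $y$ has probability $\prod_jf_j(y,x_j)$. Here $f_j(y,k)\in[0,1]$ is the product of the conditional probabilities of the bits that user $j$ writes in $y$ when holding $k$. If $u(j)$ is the cluster of user $j$, then
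\[
\PP_z(y)=\prod_j\pi_j(y),\qquad\pi_j(y)=\sum_k\tilde p^{u(j)}_kf_j(y,k).
\]
The support of $\PP_z$ does not depend on $z$. Replacing the bits of user $j$ by fair coin flips gives another probability distribution on transcripts. Since that user writes at most $b$ bits,
\begin{equation}\label{eq:kraft}
\sum_y\prod_{j'\ne j}\pi_{j'}(y)\le B.
\end{equation}

Let $I_i(z)=\E_z(\sum_j\partial_i\pi_j/\pi_j)^2$ be the Fisher information about $z_i$. The cross term for $j\ne j'$ is
\[
\sum_y\partial_i\pi_j(y)\,\partial_i\pi_{j'}(y)\prod_{j''\ne j,j'}\pi_{j''}(y).
\]
It vanishes because $\sum_y\prod_jf_j(y,x_j)=1$ for all $(x_j)$, while the entries of $\partial_i\tilde\bp^u$ sum to zero. Users outside $S$ have $\partial_i\pi_j=0$. For the other users,
\[
\sum_i(\partial_i\pi_j)^2\le\frac{h^2}{16}\sum_i\big(f_j(y,2i-1)-f_j(y,2i)\big)^2\le\frac{h^2}{16}\sum_{k\le2M}f_j(y,k)\le\frac{Mh^2}4\pi_j.
\]
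Together with \eqref{eq:kraft}, this gives $\sum_iI_i(z)\le\frac{Mh^2}4B\sum_{u\in S}n_u\le M/4$.

By the Cauchy--Schwarz inequality, $\sum_y|\partial_i\PP_z(y)|\le\sqrt{I_i(z)}$. So changing only $z_i$ changes the law by at most $\frac12\int_{-1}^1\sqrt{I_i}\,dz_i$ in total variation. Therefore $\delta_i\le\E\sqrt{I_i(z)}$, and $\sum_i\delta_i\le\sqrt{M\cdot M/4}=M/2$. The first claim follows from \eqref{eq:assouad}. For the second, take $\widehat z_i=(4/h)(\widehat p^t_{2i-1}-1/(2M))$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hamming}}

Fix $N\in[T]$, and set
\[
h=\sigma_N,\qquad M=\big\lceil\min\{s_t(N),1/h\}/4\big\rceil,\qquad w^u_i=h\,\one\{i>\lceil\Delta(t,u)/4\rceil\}.
\]
Since $2\lceil x/4\rceil\le x$ for $x\ge2$, we have $M\le d/2$. Since $h\le1$, we also have $M\le1/h$. Let $S=\{u:\Delta(t,u)<s_t(N)\}$ if $N<T$, and $S=[T]$ if $N=T$. Then $t\in S$, $|S|\le N$, and $w^u=0$ outside $S$. By the triangle inequality, the family \eqref{eq:family} satisfies
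\[
\|\tilde\bp^u-\tilde\bp^v\|_0\le2\big|\lceil\Delta(t,u)/4\rceil-\lceil\Delta(t,v)/4\rceil\big|\le2\lceil\Delta(u,v)/4\rceil\le\Delta(u,v).
\]
It therefore lies in $\cH(\Delta)$. Lemma~\ref{lem:info} gives the lower bound $\Omega(Mh^2)=\Omega(\min\{s_t(N)\sigma_N^2,\sigma_N\})$.

For the term $1/n$, let
\begin{equation}\label{eq:twopoint}
\bp=\Big(\frac12,\frac12,0,\dots,0\Big),\qquad\bp'=\Big(\frac12+\frac1{4\sqrt n},\frac12-\frac1{4\sqrt n},0,\dots,0\Big).
\end{equation}
Give cluster $t$ either $\bp$ or $\bp'$, and give all other clusters $\bp$. Both configurations lie in $\cH(\Delta)$. The Kullback--Leibler divergence of the second law of the uncompressed data from the first is at most $1/4$. Le Cam's two-point bound gives error $\Omega(1/n)$.

The upper bound follows from Theorem~\ref{thm:upper} and \eqref{eq:hamming}. \qed

\subsection{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:norms}}

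Fix $h\in(0,1]$ with $K=K_t(h)>0$, so that $K\ge1$. Let $S=\{u:D_h(\bp^t,\bp^u)<K\}$. This set contains $t$. It is not $h$-sufficient, since otherwise $c_t(h)<K$. Put
\[
M=\max\big\{1,\lfloor K/(2\ln(2dT))\rfloor\big\}.
\]
Then $M\le d/2$, $M\le K\le1/h$, and $M\ge K/(4\ln(2dT))$.

There is a partition $\Pi_1,\dots,\Pi_M$ of $[d]$ such that, for every $u\notin S$, every part contains an entry with $|p^u_k-p^t_k|>h$. This is clear if $M=1$. Otherwise, assigning the entries to parts independently and uniformly fails with probability at most $TMe^{-K/M}<1$. Define
\[
w^u_i=\Big(h-\max_{k\in\Pi_i}|p^u_k-p^t_k|\Big)_+,
\]
where an empty maximum is zero. Then $w^t=(h,\dots,h)$, and $w^u=0$ for $u\notin S$. Moreover,
\[
|w^u_i-w^v_i|\le\max_{k\in\Pi_i}|p^u_k-p^v_k|.
\]
The parts are disjoint, so at most $D_{4x}(\bp^u,\bp^v)$ indices $i$ have $|w^u_i-w^v_i|>4x$. Hence the family \eqref{eq:family} lies in $\cN(P)$. Lemma~\ref{lem:info} gives the lower bound $\Omega(h^qK/\ln(2dT))$. Taking the supremum over $h$ proves Theorem~\ref{thm:lower}.

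For the corollary, let $P\in\cM$ and $\tilde P\in\cN(P)$. Order entries by decreasing absolute value. The entries of ranks $2i-1$ and $2i$ of $\tilde\bp^u-\tilde\bp^v$ are, in absolute value, at most a quarter of the entry of rank $i$ of $\bp^u-\bp^v$. Splitting into odd and even ranks gives $\|\tilde\bp^u-\tilde\bp^v\|\le\frac12\|\bp^u-\bp^v\|$ in every symmetric norm. Thus $\cN(P)\subseteq\cM$, and Theorem~\ref{thm:lower} yields $R_{t,q}(P)=O(L\,R^*_{t,q}(\cM))$. Now apply Theorem~\ref{thm:upper}. \qed

\subsection{Proofs of Theorems~\ref{thm:floor} and~\ref{thm:diffuse}}

For part 1 of Theorem~\ref{thm:floor}, divide the clusters other than $t$ as evenly as possible between the two distributions in \eqref{eq:twopoint}. Give cluster $t$ either of them. In both cases at least $T/2$ clusters have the distribution $\bp^t$, so $R_{t,2}\le2d/(BTn)$. The two-point bound again gives error $\Omega(1/n)$ in one of the cases.

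The upper bounds in the two remaining statements follow from \eqref{eq:G} and Theorem~\ref{thm:upper}. We prove their lower bounds with a common prior. Let
\[
\kappa=\lceil10\ln d\rceil,\qquad\epsilon=\frac{\eta}{\kappa^2(\kappa+1)},
\]
where $\eta=N/d$ in the case of Theorem~\ref{thm:diffuse}.

\begin{lemma}\label{lem:moments}
There are probability measures $\nu_\theta$ on $[-1,1]$, for $|\theta|\le\epsilon$, such that $\nu_\theta(\{\theta\})\ge1-\eta$ and the first $\kappa$ moments of $\nu_\theta$ do not depend on $\theta$.
\end{lemma}

\begin{proof}
Choose $x_0,\dots,x_\kappa\in[-1,1]$ to maximize the absolute value of the Vandermonde determinant. By maximality, their Lagrange polynomials satisfy $|Q_j|\le1$ on $[-1,1]$. Markov's inequality for polynomials then gives $|Q_j'|\le\kappa^2$ on $[-1,1]$. Hence
\[
\nu_\theta=(1-\eta)\delta_\theta+\sum_{j=0}^\kappa\Big(\frac\eta{\kappa+1}-(1-\eta)\big(Q_j(\theta)-Q_j(0)\big)\Big)\delta_{x_j}
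\]
is non-negative, where $\delta_x$ is the point mass at $x$. By Lagrange interpolation, any polynomial $Q$ of degree at most $\kappa$ has integral $(1-\eta)Q(0)+\frac\eta{\kappa+1}\sum_jQ(x_j)$. This does not depend on $\theta$, and equals one for $Q=1$.
\end{proof}

\paragraph{The prior.}
Consider an $\iota$-diffuse protocol with $\iota n\ge2d^2$. Put $M=d/2$ and $a=(2\iota n)^{-1/2}\le1/(2d)$. Draw $z$ uniformly from $[-1,1]^M$. For $u\le N$, set $\theta^u_i=\epsilon z_i$. For $u>N$, draw all $\theta^u_i\sim\nu_{\epsilon z_i}$ independently given $z$. Let
\[
p^u_{2i-1}=1/d+a\theta^u_i,\qquad p^u_{2i}=1/d-a\theta^u_i.
\]
The number of $i$ with $\theta^u_i\ne\theta^1_i$ is stochastically dominated by $\mathrm{Binom}(d/2,\eta)$. By a Chernoff bound, it exceeds $4\eta d$ with probability at most $e^{-3\eta d}$. In both applications $\eta d\ge d^{2/3}$. So the configuration lies in $\cG(N,8\eta d)$ with probability $1-o(1)$ as $d\to\infty$.

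\paragraph{A likelihood expansion.}
Fix $i$ and a set of clusters with $n'$ users in total. Give these clusters a common value $\theta^u_i=\theta\in[-1,1]$, and fix all other parameters. Let $\PP_\theta$ be the law of all outputs. Then
\[
\frac{d\PP_\theta}{d\PP_0}=\prod_{j=1}^{n'}(1+\theta\zeta_j),\qquad\zeta_j=a\,\frac{W_j(y_j|2i-1)-W_j(y_j|2i)}{\sum_kp^{u(j)}_kW_j(y_j|k)},
\]
where the denominator is evaluated at $\theta=0$. Under $\PP_0$, the $\zeta_j$ are martingale differences. All entries $p^u_k$ are at least $1/(2d)$, so their conditional second moments are at most $2\iota a^2=1/n$.

Let $Z_{l,j}$ be the elementary symmetric polynomial of degree $l$ in $\zeta_1,\dots,\zeta_j$. Since $Z_{l,j}=Z_{l,j-1}+\zeta_jZ_{l-1,j-1}$, we have $\E_0Z_{l,j}^2\le\E_0Z_{l,j-1}^2+n^{-1}\E_0Z_{l-1,j-1}^2$. By induction,
\begin{equation}\label{eq:expansion}
\frac{d\PP_\theta}{d\PP_0}=\sum_{l\ge0}\theta^lZ_{l,n'},\qquad\E_0Z_{l,n'}^2\le\binom{n'}ln^{-l}\le\frac{(n'/n)^l}{l!}.
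\end{equation}

\paragraph{The other clusters reveal almost nothing.}
Fix $z$. For one pair $(u,i)$ with $u>N$, replace the law $\nu_{\epsilon z_i}$ of $\theta^u_i$ by $\nu_0$. Apply \eqref{eq:expansion} with $n'=n$, conditionally on the other parameters. By Lemma~\ref{lem:moments}, the terms with $l\le\kappa$ cancel. For large $d$, the law of the outputs therefore changes in total variation by at most
\[
\sum_{l>\kappa}(l!)^{-1/2}\le\sum_{l>\kappa}e^{-l}\le d^{-10}.
\]
There are at most $d^3$ such pairs. Replacing all of them changes the joint law of $z$ and the outputs by at most $d^{-7}$. Call the result the \emph{decoupled prior}. Under it, the parameters of the clusters $u>N$ are independent of $z$.

We show below that, under the decoupled prior, the left side of \eqref{eq:assouad} is at least $M/4$. Returning to the original prior and restricting to the event $P\in\cG(N,8\eta d)$ reduces this expectation by $o(M)$. Take $\widehat z_i=(\widehat p^1_{2i-1}-1/d)/(a\epsilon)$. Each index counted in \eqref{eq:assouad} then has error at least $a\epsilon/2$ in $\widehat\bp^1$, and we obtain
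\begin{equation}\label{eq:final}
\sup_{P\in\cG(N,8\eta d)}\E\|\widehat\bp^1-\bp^1\|_q^q=\Omega\big(d(a\epsilon)^q\big).
\end{equation}

\paragraph{Completion for Theorem~\ref{thm:diffuse}.}
Here $\epsilon\sqrt N\le N^{3/2}/(d\kappa^3)=o(1)$. Apply \eqref{eq:expansion} to the first $N$ clusters, with $n'=Nn$. Under the decoupled prior, this gives
\[
\delta_i\le\sum_{l\ge1}(\epsilon\sqrt N)^l\le1/2
\]
for large $d$. So the left side of \eqref{eq:assouad} is at least $M/4$, as required. With $q=2$, the bound \eqref{eq:final} is $\Omega(d\eta^2/(\iota n\kappa^6))$, and $d\eta^2\ge d^{1/3}$. \qed

\paragraph{Completion for part 2 of Theorem~\ref{thm:floor}.}
Use the prior for the protocol that sends the datapoints themselves. It has $\iota=2d$, so $\iota n\ge2d^2$ and $a=(4dn)^{-1/2}$. The transcript of a blackboard protocol is a randomized function of the datapoints. Hence the comparison with the decoupled prior applies to that transcript too.

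Under the decoupled prior, condition on the parameters of the clusters $u>N$. The first $N$ clusters have the form \eqref{eq:family} with $w^u_i=h=4a\epsilon\le1/M$. Since $B\le d$, we have $N=\lceil d/(B\eta^2)\rceil\le2d/(B\eta^2)$, and so
\[
h^2BnN=4\epsilon^2BN/d\le8\epsilon^2/\eta^2\le1.
\]
Lemma~\ref{lem:info} with $S=[N]$ shows that the left side of \eqref{eq:assouad} is at least $M/4$. With $q=1$, the bound \eqref{eq:final} is $\Omega(\eta\sqrt{d/n}/\kappa^3)$. \qed

\end{document}
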